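# Solving Variational Inequality Problems with Linear Constraints with Logarithmically Many Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Lo proved that their decomposition algorithm for variational inequality problems with linear constraints converges whenever the mapping is continuous and monotone and a solution exists. Under the same assumptions, we give a different algorithm whose convergence obeys bounds that depend on the problem only through its dimension and the initial distance to the solution set. In exact arithmetic, the iterates converge to a solution along a path of finite length. For all small $\epsilon$ at once, they move by more than $\epsilon$ only $O(\log^4(1/\epsilon))$ times in a version that needs one linear system per iteration, and only $O(\log(1/\epsilon))$ times in a more expensive version that computes centroids and volumes. The constants are polynomial in the dimension. With two or more variables, the order $\log(1/\epsilon)$ is optimal among deterministic methods that use only values of the mapping.

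**Key words:** Cutting planes, Decomposition algorithms, Finite length, Fluctuations, Global convergence, Monotone mappings

## 1. Introduction

Let $f:R^n\to R^n$ be continuous and monotone. The variational inequality problem VI$(f,S)$ asks for $x^*\in S$ with
$$f(x^*)^\top(x-x^*)\ge0,\qquad\forall x\in S.$$
We study the feasible sets
$$S_1=\{x\mid Bx=b,\ x\ge0\},\qquad S_2=\{x\mid Bx\ge b,\ x\ge0\},$$
where $B\in R^{m\times n}$ and $b\in R^m$. Put
$$A=\begin{pmatrix}B\\ I\end{pmatrix},\qquad a=\begin{pmatrix}b\\0\end{pmatrix},$$
and let $Y=R^m\times R^n_+$ for $S_1$ and $Y=R^{m+n}_+$ for $S_2$. Then $x$ solves VI$(f,S)$ exactly when some $u=(x,y)$ satisfies
$$f(x)=A^\top y,\qquad y=P_Y[y-(Ax-a)],\tag{1}$$
where $P_Y$ is the projection onto $Y$. We write $\Omega^*\subset R^d$, $d=2n+m\ge3$, for the solution set of (1).

Han and Lo [8] proposed the following method.

*Given $u^k$, a positive semidefinite matrix $G_k$ and a suitable $\mu_k>0$, solve approximately*
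$$(G_k+\mu_kI)(\tilde x^k-x^k)=A^\top y^k-f(x^k).$$
*Find $\bar x^k$ between $x^k$ and $\tilde x^k$ by a line search, and put $\bar y^k=P_Y[y^k-(A\bar x^k-a)]$. Obtain $u^{k+1}$ by projecting $u^k$ onto the hyperplane through $(\bar x^k,\bar y^k)$ with normal $(f(\bar x^k)-A^\top\bar y^k,\ y^k-\bar y^k)$.*

Their main result [8, Theorem 4.3] is that the whole sequence converges to a point of $\Omega^*$ if this set is nonempty. Convergence under mere continuity has since been proved for other schemes, for example in [14]. Additional assumptions give rates, such as Hölder continuity in [17] and an error bound in [10]. Without them, no method admits a rate for $\|u^k-u^*\|$ that is uniform over all problems (Section 5).

Convergence can still be measured uniformly. Let $N(\epsilon)$, the *number of $\epsilon$-fluctuations* (see [9]), be the supremum of the integers $q$ for which there are indices
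$$k_1<l_1\le k_2<l_2\le\dots\le k_q<l_q\quad\text{with}\quad\|u^{l_i}-u^{k_i}\|>\epsilon\ \text{ for all }i.$$
A sequence converges if and only if $N(\epsilon)$ is finite for every $\epsilon>0$. The theorem of Han and Lo gives this finiteness. For their algorithm, however, neither $N(\epsilon)$ nor the *length* $\sum_k\|u^{k+1}-u^k\|$ is bounded in terms of $d$ and a bound $R$ on the initial distance to $\Omega^*$ (Example 5.1).

Other techniques do give bounds. Projecting $u^0$ onto the intersection of all the separating half-spaces found so far, as in [16], yields $N(\epsilon)\le R^2/\epsilon^2$. Proximal sequences for convex minimization have finite length [5]. The closest work concerns chasing nested convex bodies [2, 4]. Bubeck, Klartag, Lee, Li and Sellke [4] follow a decreasing sequence of convex sets with total movement $O(\sqrt{d\ln d}\,R)$, which allows of order $1/\epsilon$ fluctuations. Cutting plane methods [1, 12, 13, 15] reach one prescribed accuracy in a gap function in logarithmically many steps. Their analyses do not limit the number of long moves when the method is continued to higher accuracies.

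This paper reduces the dependence of $N(\epsilon)$ on $\epsilon$ to a logarithm, with one sequence serving every $\epsilon$. Our algorithm can be run with an ellipsoid rule (Rule E) or a centroid rule (Rule C). Theorems 4.3 and 5.3 give the following bounds for $0<\epsilon\le R$.

| | $N(\epsilon)$ | Length |
|---|---|---|
| Rule E | $81\kappa d^8\ln^4(8R/\epsilon)$ | $O(d^2\ln d)\,R$ |
| Rule C | $680\kappa d^2\ln d\,\ln(8R/\epsilon)$ | $O(\sqrt{d\ln d})\,R$ |
| Deterministic lower bound, $n\ge2$ | $(n-1)\log_3\dfrac{R}{12\sqrt n\,\epsilon}$ | $\dfrac{n-1}{8\sqrt n}\,R$ |

Here $\kappa=1$ if $R$ is supplied to the algorithm, and $\kappa=1+\lceil\log_2(R/R_0)\rceil$ if the algorithm starts from a smaller guess $R_0$. Rule E needs only values of $f$, projections onto $Y$ and linear algebra. Rule C needs centroids and volumes of convex bodies, and its role is to determine the optimal order in $\epsilon$.

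Several ingredients are borrowed. The mapping $g$ of Section 2 comes from [8], the use of an extragradient step to get a deep cut appears in [1], and the aggregation of ellipsoid cuts follows [15]. Recursive treatment of small scales appears in [2, 4]. The Gaussian weight and the padding by a ball are from [4], and the length bound for Rule C is essentially theirs. To our knowledge, the logarithmic fluctuation bounds are new. The main step is Lemma 4.2, which shows that a move at a coarse scale destroys only a bounded amount of the information gained at a finer one.

Section 2 collects preliminary facts and Section 3 states the algorithm. Section 4 proves the main theorem. Section 5 contains the example and the lower bound, and Section 6 concludes.

## 2. Preliminaries

The norm is Euclidean, and $\mathbb B(c,\rho)$ is the closed ball with center $c$ and radius $\rho$. The letter $C$ denotes absolute constants. Throughout, $f$ is continuous, $(f(x)-f(x'))^\top(x-x')\ge0$ for all $x,x'\in R^n$, and $\Omega^*\ne\emptyset$.

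For $u=(x,y)\in R^d$ define
$$\bar y=P_Y[y-(Ax-a)],\qquad g(u)=\begin{pmatrix}f(x)-A^\top\bar y\\ y-\bar y\end{pmatrix}.$$
The mapping $g$ is continuous, and by (1) its zero set is $\Omega^*$.

LEMMA 2.1. *For all $u\in R^d$ and $u^*\in\Omega^*$, we have $g(u)^\top(u-u^*)\ge0$.*

*Proof.* The characterization of the projection gives
$$(y-(Ax-a)-\bar y)^\top(\bar y-y^*)\ge0,\qquad(Ax^*-a)^\top(\bar y-y^*)\ge0.$$
Their sum shows that the last term is nonnegative in the identity
$$g(u)^\top(u-u^*)=(f(x)-f(x^*))^\top(x-x^*)+\|y-\bar y\|^2+(y-\bar y-A(x-x^*))^\top(\bar y-y^*).$$
The first term is nonnegative by monotonicity. □

DEFINITION 2.2.

a) A *cut* is an affine function that is nonnegative on $\Omega^*$. It *excludes* a ball if it is negative on that ball.

b) Let $g(u)\ne0$ and $\rho>0$, and put $v=u-2\rho\,g(u)/\|g(u)\|$. The *test at $u$ with radius $\rho$* succeeds if $2g(v)^\top g(u)>\|g(v)\|\|g(u)\|$, and fails otherwise.

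LEMMA 2.3. *If the test succeeds, then $h(z)=g(v)^\top(v-z)$ is a cut that excludes $\mathbb B(u,\rho)$. If it fails, then $\|g(u)\|\le2\|g(u)-g(v)\|$.*

*Proof.* By Lemma 2.1, $h$ is a cut. Its maximum on the ball is
$$-2\rho\,g(v)^\top g(u)/\|g(u)\|+\rho\|g(v)\|,$$
which is negative if the test succeeds. If the test fails, then
$$\|g(u)-g(v)\|^2\ge\|g(u)\|^2-\|g(u)\|\|g(v)\|+\|g(v)\|^2\ge\tfrac34\|g(u)\|^2.\qquad\square$$

The next lemma is the standard ellipsoid update [7, Section 3.1].

LEMMA 2.4. *Let $H$ be symmetric positive definite and write $E(z,H)=\{w\mid(w-z)^\top H(w-z)\le1\}$. For $p\ne0$ let $Hq=p$, $\sigma=\sqrt{p^\top q}$ and*
$$z^+=z-\frac{q}{(d+1)\sigma},\qquad H^+=\Big(1-\frac1{d^2}\Big)\Big(H+\frac{2pp^\top}{(d-1)\sigma^2}\Big).\tag{2}$$
*Then $E(z^+,H^+)\supset\{w\in E(z,H)\mid p^\top(w-z)\le0\}$ and $\det H^+\ge e^{1/d}\det H$.* □

LEMMA 2.5. *Let $\gamma$ be the measure with density $\exp(-\beta\|z-u^0\|^2/2)$, where $\beta\ge0$. Let $c$ be the $\gamma$-centroid of a convex body $L$, and let $L'\subset L$ be compact and convex.*

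1. *If $c\notin L'$, then $\gamma(L')\le(1-1/e)\gamma(L)$.*
2. *If $L'$ is a convex body with $\gamma$-centroid $c'$, then $\beta\|c'-c\|^2\le2\ln(\gamma(L)/\gamma(L'))$.*

*Proof.* Let $\pi$ be the normalized restriction of $\gamma$ to $L$. A half-space containing the mean of a log-concave probability distribution has probability at least $1/e$ [11]. Separating $c$ from $L'$ proves the first assertion.

For the second, let $\beta>0$. By the Brascamp–Lieb inequality [3], every probability measure with a log-concave density relative to $\gamma$ has covariance at most $I/\beta$. Applied to the exponential tilts of $\pi$, this bounds the Hessian of the middle expression below and gives the first inequality in
$$\frac{\|\xi\|^2}{2\beta}\ \ge\ \ln\int e^{\xi^\top(z-c)}\,d\pi(z)\ \ge\ \ln\pi(L')+\xi^\top(c'-c).$$
The second is Jensen's inequality on $L'$. Take $\xi=\beta(c'-c)$. □

## 3. The Decomposition Algorithm

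The algorithm works in stages. A stage with radius $r$ searches $\mathbb B(u^0,r)$ by building a tree in depth-first order. Each node has a center and a level, and a node of level $j$ has radius
$$\rho_j=re^{-\ell_j},\qquad\ell_0=0,\quad\ell_1=10\ln d.$$
Each of the two rules below specifies $\ell_2,\ell_3,\dots$ and the choice of nodes.

ALGORITHM 3.1. A multiscale decomposition algorithm.

**Step 0.** Choose $u^0\in R^d$, $R_0>0$, and either Rule E or Rule C. Set $r:=R_0$ and $k:=0$.

**Step 1.** Begin a stage with a root of level $0$ and center $u^0$.

**Step 2.** Run the rule until it creates a node or ends the stage. If it ends the stage, set $r:=2r$ and go to Step 1. Otherwise set $k:=k+1$, and let $u^k$ be the center of the new node and $j$ its level.

**Step 3.** If $g(u^k)=0$, stop. Otherwise perform the test at $u^k$ with radius $\rho_j$, pass the outcome to the rule, and go to Step 2.

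**Rule E.** Let $\ell_{j+1}=3d^2\ell_j^2$ for $j\ge1$. A node whose test succeeds returns the cut of Lemma 2.3 to its parent. The root, and every node whose test fails, runs the following procedure. Let $c$ be its center and $j$ its level, and put $\rho=\rho_j$, $\delta=\rho_{j+1}$, $z_0=c$, $H_0=\rho^{-2}I$ and $t=0$.

* **E1.** If $\|z_t-c\|>\rho+\delta$, call the pass *auxiliary* and put $p_t=(z_t-c)/\|z_t-c\|$ and $h_t(z)=\rho-p_t^\top(z-c)$. Otherwise create a child with center $z_t$ and wait until it returns a cut $h_t$. Scale this cut so that its gradient $-p_t$ has norm one.
* **E2.** Solve $H_tq_t=p_t$ and put $\sigma_t=\sqrt{p_t^\top q_t}$. If $\sigma_t>\delta$, compute $(z_{t+1},H_{t+1})$ by (2), increase $t$ by one and go to E1.
* **E3.** Otherwise put $T=t$, $\lambda_T=1$ and $w_T=p_T$. For $t=T-1,\dots,0$ compute
$$\lambda_t=\max\{0,-q_t^\top w_{t+1}\}/\sigma_t^2,\qquad w_t=w_{t+1}+\lambda_tp_t.$$
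Return the sum of $\lambda_th_t$ over the passes that are not auxiliary.

The stage ends if the root returns.

**Rule C.** Let $\alpha=d\ell_1$, and let $\ell_{j+1}=4\alpha\ell_j$ for $j\ge1$. Let $\gamma_1$ be the measure of Lemma 2.5 with $\beta=\alpha/r^2$, and let $\gamma_j$ be Lebesgue measure for $j\ge2$. Let $K$ be the part of $\mathbb B(u^0,r)$ on which the cuts from all successful tests of the stage are nonnegative. With $c_1,c_2,\dots$ the centers along the current branch, define
$$K_1=K,\qquad K_{i+1}=K_i\cap\mathbb B(c_i,\rho_i),\qquad L_i=K_i+\mathbb B(0,\rho_i).$$
To *open level $i$* means to drop the nodes of level at least $i$ from the branch, create a node of level $i$ whose center $c_i$ is the $\gamma_i$-centroid of $L_i$, and record $V_i=\gamma_i(L_i)$. Afterwards $L_i$ shrinks with $K$, while $c_i$ and $V_i$ stay fixed.

* **C1.** At the start of the stage, open level $1$.
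* **C2.** After a failed test at level $j$, open level $j+1$.
* **C3.** After a successful test at level $j$, update $K$. If $K=\emptyset$, end the stage. Otherwise open the smallest level $i\le j$ with $\gamma_i(L_i)<\frac34V_i$.

Under both rules, a node other than the root has children exactly when its test fails. The center of a child of a node of level $j$ is within $\rho_j+\rho_{j+1}$ of the center of that node. Since $\rho_{j+1}\le\rho_j/3$,
$$\text{all descendants of a node of level $j$ with center $c$ have centers in }\mathbb B(c,2\rho_j).\tag{3}$$

LEMMA 3.2. *Algorithm 3.1 is well defined, and a stage ends only if $\mathbb B(u^0,r)\cap\Omega^*=\emptyset$. Under Rule E, a node of level $j$ begins at most $3d^2\ell_{j+1}$ passes.*

*Proof.* Consider Rule E. After $t$ updates, (2) and the condition in E2 give
$$\operatorname{tr}H_t\le\frac d{\rho^2}+\frac{2t}{(d-1)\delta^2},\qquad\det H_t\ge e^{t/d}\rho^{-2d}.$$
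Put $s=t/d^2$. The arithmetic-geometric mean inequality yields $e^s\le(1+3s)e^{2\ell_{j+1}}$. If $s\ge\frac52\ell_{j+1}$, then $s\ge25$ and $e^{s/5}\le1+3s$, which is false. This proves the bound on the passes.

We next show, by induction on the order of returns, that every returned function is a cut excluding the ball of its node. Such a cut is nonconstant because $\Omega^*\ne\emptyset$, so it can be scaled as in E1. In both cases of E1 we then have $h_t(z_t)<-\delta$.

Let $\phi_t=\sum_{i=t}^T\lambda_ih_i$, which has gradient $-w_t$. We claim that $\phi_t<0$ on $E_t=E(z_t,H_t)$. For $t=T$ the maximum is $h_T(z_T)+\sigma_T<0$. For $t<T$, the function $\phi_t$ attains its maximum on $E_t$ at a point $z=z_t-\tau H_t^{-1}w_t$ with $\tau\ge0$. The choice of $\lambda_t$ gives
$$p_t^\top(z-z_t)=-\tau q_t^\top w_t\le0,$$
with equality if $\lambda_t>0$. Hence $z\in E_{t+1}$ by Lemma 2.4, and $\lambda_th_t(z)\le0$. So $\phi_t(z)\le\phi_{t+1}(z)<0$, which proves the claim. In particular $\phi_0<0$ on $E_0=\mathbb B(c,\rho)$. The auxiliary terms are nonnegative on this ball, and removing them leaves a cut that excludes it. For the root, this is the assertion about the end of a stage.

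Now consider Rule C. Since $K\supset\mathbb B(u^0,r)\cap\Omega^*$, the assertion about the end of a stage holds. Note that $K_{i+1}\ne\emptyset$ if and only if $c_i\in L_i$. In C2 we have $c_j\in L_j$, so $L_{j+1}$ is a convex body. In C3 the new cut gives $c_j\notin L_j$, so $\gamma_j(L_j)<\frac34V_j$ by Lemma 2.5, and the index $i$ exists. If $i=1$, then $K_i=K\ne\emptyset$. If $i>1$, then $\gamma_{i-1}(L_{i-1})\ge\frac34V_{i-1}$, so $c_{i-1}\in L_{i-1}$ by Lemma 2.5, and again $K_i\ne\emptyset$. □

## 4. Global Convergence

Fix a stage with radius $r$. Let $\nu_j$ be its number of nodes of level $j$, and put $M_j=\nu_1+\dots+\nu_j$. Let $W$ be the length of the sequence formed by its centers of level one. Two lemmas bound these quantities.

LEMMA 4.1. *Under Rule E,*
$$M_1\le30d^2\ln d,\qquad M_{j+1}\le(3d^2\ell_j)^4\quad(j\ge1),\qquad W\le120\,rd^2\ln d.$$

*Proof.* Put $T_j=3d^2\ell_j$, so that $T_{j+1}=T_j^2$. By Lemma 3.2, $\nu_j\le T_1\cdots T_j=T_j^2/T_1$. Thus $M_1\le T_1$ and $M_{j+1}\le2T_{j+1}^2/T_1\le T_j^4$. Finally $W\le4rM_1$ by (3). □

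The product in this proof arises because each node starts its search afresh. Rule C keeps its cuts, and the next lemma shows that they remain useful after a move.

LEMMA 4.2. *Under Rule C, $M_j\le17d\ell_j$ for all $j\ge1$. Every subsequence $c^1,c^2,\dots$ of the centers of level one satisfies*
$$\sum_i\|c^{i+1}-c^i\|^2\le8r^2,\tag{4}$$
*and $W\le Cr\sqrt{d\ln d}$.*

*Proof.* We begin with level one. When this level is opened, $L_1$ contains a ball of radius $\rho_1$ and lies in $\mathbb B(u^0,2r)$, where the density of $\gamma_1$ is between $e^{-2\alpha}$ and $1$. So the recorded values of $\ln V_1$ lie in an interval of length
$$2\alpha+d\ell_1+d\ln2\le4\alpha.$$
Each value is smaller than the preceding one by more than $\ln(4/3)>1/4$. Hence $M_1\le1+16\alpha\le17d\ell_1$. Summing the second inequality of Lemma 2.5 gives (4). The Cauchy–Schwarz inequality then gives $W\le r\sqrt{8M_1}$.

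Next we show that the centers of the ancestors of a new node are well inside their sets. Consider a moment at which a level $j\ge2$ is opened. By C2 and the minimality in C3,
$$\gamma_l(L_l)\ge\tfrac34V_l,\qquad1\le l<j.$$
Let $\theta=1/(30\alpha)$, take $z\in L_l$, and put $L'=\theta z+(1-\theta)L_l\subset L_l$. If $l=1$, then for $w\in L_1$,
$$\|\theta z+(1-\theta)w-u^0\|^2\le4\theta r^2+\|w-u^0\|^2.$$
For every $l<j$, a change of variables therefore gives
$$\gamma_l(L')\ge(1-\theta)^de^{-2\alpha\theta}\gamma_l(L_l)\ge\tfrac9{10}\cdot\tfrac34V_l>(1-1/e)V_l.$$
Apply Lemma 2.5 to the body whose centroid is $c_l$. This body contains the present $L_l$, so
$$c_l\in\theta z+(1-\theta)L_l\qquad\text{for all }z\in L_l,\ 1\le l<j.\tag{5}$$

Now let $D\subset K_l$ be nonempty and contained in some ball $\mathbb B(z,\rho_l)$. Then $z\in L_l$. By (5), $c_l=\theta z+(1-\theta)(p+w)$ with $p\in K_l$ and $\|w\|\le\rho_l$. The set $\theta D+(1-\theta)p$ lies in $K_l$ by convexity, and it lies within distance $\rho_l$ of $c_l$. Thus
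$$K_{l+1}\text{ contains a translate of }\theta D.\tag{6}$$

We can now compare two consecutive nodes of level $j\ge2$. Let $V$ and $V'$ be the volumes recorded for the earlier and the later node. If they have the same parent, the later one was created by C3, and
$$\ln V'\le\ln V-\tfrac14.\tag{7}$$
Otherwise, let $i<j$ be the smallest level at which their ancestors differ. Let $D$ be the set $K_j$ at the later time. It is nonempty and lies in a ball of radius $\rho_{j-1}$. It is also contained in the set $K_i$ of the earlier time, because $K$ only shrinks and $c_1,\dots,c_{i-1}$ are unchanged. Apply (6) at the earlier time for $l=i,\dots,j-1$. It follows that the earlier $K_j$ contains a translate of $\theta^{j-i}D$. The earlier $L_j$ therefore contains a translate of $\theta^{j-i}(D+\mathbb B(0,\rho_j))$. Since $1/\theta=300d\ln d\le d^7$,
$$\ln V'\le\ln V+(j-i)\,d\ln(1/\theta)\le\ln V+0.7\alpha(j-i).\tag{8}$$

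Assume inductively that $M_{j-1}\le17d\ell_{j-1}$, and consider the first $q$ nodes of level $j$. At least $q-\nu_{j-1}$ consecutive pairs have the same parent. In (8), $j-i$ is the number of levels $l<j$ at which the ancestors differ. The ancestor of level $l$ changes fewer than $\nu_l$ times, so the numbers $j-i$ add up to at most $M_{j-1}$. All the recorded volumes lie between those of balls of radii $\rho_j$ and $r$. Summing (7) and (8) gives
$$\tfrac14(q-\nu_{j-1})\le d\ell_j+0.7\alpha M_{j-1}.$$
Since $\alpha\ge30$ and $\ell_j=4\alpha\ell_{j-1}$, we conclude that
$$M_j\le4d\ell_j+(2.8\alpha+2)M_{j-1}\le4d\ell_j+3\alpha\cdot17d\ell_{j-1}\le17d\ell_j.\qquad\square$$

To state the main result, define
$$R=\max\{R_0,\operatorname{dist}(u^0,\Omega^*)\},\qquad\kappa=1+\lceil\log_2(R/R_0)\rceil,$$
$$\Psi(t)=81d^8t^4\ \text{ for Rule E},\qquad\Psi(t)=680\,t\,d^2\ln d\ \text{ for Rule C}.$$
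Let $\omega$ be the modulus of continuity of $g$ on $\mathbb B(u^0,5R)$. If the algorithm stops, we extend its sequence by repeating the last iterate.

THEOREM 4.3. *Let $f$ be continuous and monotone and let $\Omega^*\ne\emptyset$. For every $u^0$ and $R_0$, and under either rule, the whole sequence generated by Algorithm 3.1 converges to a point of $\Omega^*$. Moreover, for every $\epsilon\in(0,R]$:*

1. *$N(\epsilon)\le\kappa\Psi(\ln(8R/\epsilon))$.*
2. *Some $k\le\kappa\Psi(\ln(8R/\epsilon))$ satisfies $\|g(u^k)\|\le2\omega(\epsilon)$.*
3. *The length of the sequence is at most $CRd^2\ln d$ under Rule E, and at most $CR\sqrt{d\ln d}$ under Rule C.*
4. *Under Rule C, also $N(\epsilon)\le CR^2/\epsilon^2$.*

*Proof.* By Lemma 3.2, a stage with $r\ge R$ never ends. So there are at most $\kappa$ stages, all with $r\le2R$. By (3), every point at which $g$ is evaluated lies in $\mathbb B(u^0,5R)$. Lemmas 4.1 and 4.2 show that in each stage
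$$M_1\le\Psi(1),\qquad M_{j+1}\le\Psi(\ell_j)\quad(j\ge1).\tag{9}$$

Suppose that the algorithm does not stop. Its last stage has infinitely many nodes, but only finitely many of each level. For each $j\ge1$ there is therefore a last node of level at most $j$. This node has level exactly $j$, its test fails, and all later nodes descend from it. Call its center $\hat c_j$. By (3), the sequence is Cauchy, and its limit $u^*$ satisfies $\|u^*-\hat c_j\|\le2\rho_j$. Lemma 2.3 gives $\|g(\hat c_j)\|\le2\omega(2\rho_j)\to0$. Hence $g(u^*)=0$.

Let $j\ge1$ be the least index with $\ell_j\ge\ln(8R/\epsilon)$. Then $4\rho_j\le\epsilon$ in every stage. By (9), the total number of iterates of level at most $j$ is at most $\kappa\Psi(\ln(8R/\epsilon))$. Divide the sequence into blocks, beginning a new block at each of these iterates. By (3), every block has diameter at most $\epsilon$. Each fluctuation must cross a boundary between blocks, and different fluctuations cross different boundaries. This proves assertion 1.

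If no node of level $j+1$ is created, the algorithm stops at a solution within the same number of iterations. Otherwise, the first such node is preceded only by nodes of level at most $j$, the last of which failed a test with radius $\rho_j$. Lemma 2.3 then gives assertion 2.

For assertion 3, consider the steps that arrive at the nodes of one stage. The first has length at most $4r$. By (3), the steps to the remaining nodes of level one have total length at most $W+2\rho_1M_1$. A step to a node of level $j+1$ starts at its parent or at a descendant of its parent, so it has length at most $4\rho_j$. The total is at most
$$4r+W+6r\sum_{j\ge1}\Psi(\ell_j)e^{-\ell_j}.$$
Under both rules $\Psi(\ell_j)\le81d^8\ell_j^4$, and $d^8\le e^{0.8\ell_j}$. Since $\ell_{j+1}\ge\ell_j+1$, the series is bounded by $81\sum_j\ell_j^4e^{-\ell_j/5}\le C$. So the stage contributes at most $W+Cr$. The radii of the stages add up to at most $4R$, and assertion 3 follows from the bounds on $W$.

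For assertion 4, count the fluctuations that end in a given stage. At most one of them begins before the stage. If there is one, then $\epsilon<4r$, so $1\le16r^2/\epsilon^2$. For the others there are two cases. If $\epsilon\ge8\rho_1$, the level-one centers on the branches of the two ends of a fluctuation are more than $\epsilon/2$ apart, and (4) bounds the number by $32r^2/\epsilon^2$. If $\epsilon<8\rho_1$, then $r/\epsilon>d^{10}/8$, and the length of the stage bounds the number by $C\sqrt{d\ln d}\,r/\epsilon\le Cr^2/\epsilon^2$. Summing over the stages completes the proof. □

Assertion 1 bounds in particular the number of single steps longer than $\epsilon$. Under either rule it follows that
$$\sum_k\|u^{k+1}-u^k\|^s<\infty\qquad\text{for every }s>0.$$
Under Rule C, the step lengths arranged in decreasing order decay geometrically, at a rate that depends only on $d$ and $\kappa$.

The counts in Lemma 4.1 come from a bound on all passes through E1. The theorem therefore remains true if each auxiliary pass is counted as an iteration that repeats the current iterate. With this convention, $k$ iterations of Rule E use at most $2k$ evaluations of $g$, at most $k$ positive definite linear systems of order $d$, and $O(kd^2)$ further operations. Unlike the systems in [8], these are solved exactly and need not be well conditioned.

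## 5. An Example and a Lower Bound

In this section $S=R^n_+$, which is $S_2$ with $m=1$, $B=0$ and $b=0$. We first show that the algorithm of [8] obeys no bounds of the above kind.

EXAMPLE 5.1. Let $n=2$, $x^*=(3,3)^\top$ and $f(x)=\eta J(x-x^*)$, where $J$ is the rotation through a right angle. Run the algorithm of [8] with exact solves, $G_k=0$, $\mu_k=\mu\ge\eta>0$, $y^0=0$ and $\|x^0-x^*\|=1$. Since $J$ is skew,
$$f(\tilde x^k)^\top(x^k-\tilde x^k)=\mu\|x^k-\tilde x^k\|^2,$$
so the line search accepts $\bar x^k=\tilde x^k$. This point is positive, and the multipliers remain zero. The new iterate is the projection of $x^k$ onto the line through $x^*$ and $\bar x^k$. Each iteration thus turns $x^k-x^*$ through the angle $\psi=\arctan(\eta/\mu)$ and scales it by $\cos\psi$. The length is $\cot(\psi/2)$. As $\eta\to0$, both the length and $N(1)$ tend to infinity, while the initial distance remains $1$.

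The lower bound for general methods uses a way of moving a solution set unnoticed. Call a function on $R^n$ *admissible* if it is convex and continuously differentiable and its set $Z$ of minimizers is nonempty and compact.

LEMMA 5.2. *Let $\phi$ be admissible and $\delta>0$. Then $Z(\phi)$ has a neighborhood $U$ with the following property. For every nonempty compact convex $Z'\subset U$ there is an admissible $\tilde\phi$ such that $Z(\tilde\phi)=Z'$, $\|\nabla\tilde\phi-\nabla\phi\|\le\delta$ everywhere, and $\nabla\tilde\phi(x)=\nabla\phi(x)$ whenever $\operatorname{dist}(x,Z(\phi))\ge\delta$.*

*Proof.* Assume $\min\phi=0$. The sublevel sets of $\phi$ are compact, so there is $\eta>0$ such that $\phi(x)\le4\eta$ implies $\operatorname{dist}(x,Z(\phi))<\delta$ and $\|\nabla\phi(x)\|\le\delta/2$. Let $U=\{\phi<\eta\}$.

The function $\psi=\sqrt{1+\operatorname{dist}^2(\cdot,Z')}-1$ is admissible and $1$-Lipschitz, and it vanishes exactly on $Z'$. As $\phi$ grows at least linearly, some $\tau\in(0,\delta/2]$ satisfies $\tau\psi\le\phi-3\eta$ on $\{\phi\ge4\eta\}$. Take a convex, continuously differentiable function $\chi$ with $\chi(t)=\max\{t,0\}$ for $|t|\ge\eta$, and put
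$$\tilde\phi=2\eta+\tau\psi+\chi(\phi-2\eta-\tau\psi).$$
The map $(p,q)\mapsto q+\chi(p-q)$ is convex and nondecreasing in each variable, so $\tilde\phi$ is convex. Its gradient is a convex combination of $\nabla\phi$ and $\tau\nabla\psi$, and equals $\nabla\phi$ on $\{\phi\ge4\eta\}$. This gives both assertions about gradients. Finally $\tilde\phi\ge2\eta+\tau\psi$ with equality on $U$, so $Z(\tilde\phi)=Z'$. □

The shrinking boxes in the next proof are the usual device for lower bounds in convex body chasing [6].

THEOREM 5.3. *Let $n\ge2$ and $R>0$. Consider a deterministic method that learns about $f$ only through its values, finitely many of which are requested before each iterate $x^k$. Suppose that its iterates converge to a solution of VI$(f,R^n_+)$ whenever $f$ is continuous and monotone and there is a solution of norm at most $R$. Then there is such an $f$, the gradient of a convex function, for which the sequence $\{x^k\}$ has length at least $(n-1)R/(8\sqrt n)$ and*
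$$N(\epsilon)\ge(n-1)\log_3\frac{R}{12\sqrt n\,\epsilon}\qquad\text{for all }\epsilon>0.$$

*Proof.* Put $s=R/\sqrt n$, $s_i=3^{-\lfloor i/(n-1)\rfloor}s$ and $Q_0=[0,s]^{n-1}$. We answer requests with the gradient of an admissible function whose set of minimizers is $Z=Q_i\times\{v\}$, where $Q_i\subset Q_0$ is a box and $0<v<s$. We start with the squared distance to $Q_0\times\{s/2\}$, and we ensure that no answered request lies in $Z$.

The function is changed by Lemma 5.2 on two occasions.

* If a requested point lies in $Z$, we move $v$ slightly before answering.
* If the method announces an iterate within distance $s_i/12$ of $Q_i\times R$, we call it $x^{k_i}$. The side of $Q_i$ in coordinate $1+(i\bmod(n-1))$ has length $s_i$. We obtain $Q_{i+1}$ by keeping an outer third of this side that is at distance at least $s_i/6$ from the corresponding coordinate of $x^{k_i}$.

At the $l$-th change we take $\delta\le2^{-l}$, and also smaller than the distance from $Z$ to every answered request. Earlier answers then remain valid and nonzero, so those points stay outside $Z$.

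The gradients converge uniformly to the gradient $f$ of a continuously differentiable convex function, and the run just described is the run of the method on $f$. By compactness, $f$ vanishes at a point of $[0,s]^n$. So $f$ satisfies the assumptions, and the solutions are its zeros in $R^n_+$.

Suppose that some box $Q_i$ is the last one. A point outside $Q_i\times R$ is then affected by only finitely many changes, so it is not a zero of $f$. The iterates therefore converge to a point of $Q_i\times R$ and trigger another box, a contradiction. Hence all the $k_i$ exist, and
$$\|x^{k_{i+1}}-x^{k_i}\|\ge s_i/6-s_{i+1}/12\ge s_i/12.$$
Each value $3^{-q}s$, $q\ge0$, occurs $n-1$ times among the $s_i$. Summing gives the bound on the length, and counting the indices with $s_i>12\epsilon$ gives the bound on $N(\epsilon)$. □

For these problems $d=2n+1$ and $\operatorname{dist}(0,\Omega^*)\le R$. Thus Rule C, started with $u^0=0$ and $R_0=R$, has the optimal order of $N(\epsilon)$ in $\epsilon$. Its length is optimal up to a factor $O(\sqrt{\ln d})$. At the scales $\epsilon_j=8Re^{-\ell_j}$, Lemma 4.2 and the block argument give $N(\epsilon_j)\le17d\ln(8R/\epsilon_j)$, which matches the lower bound in the dimension as well.

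The construction also shows that there is no uniform rate of convergence. Given $k$, keep $Q_0$ until $x^k$ is announced, shrink it once as above, and make no further changes. Every solution is then at distance at least $R/(6\sqrt n)$ from $x^k$.

## 6. Concluding remarks

The assumptions of Han and Lo suffice for an algorithm whose iterates have finite length and $O(\log(1/\epsilon))$ fluctuations of size $\epsilon$. For $n\ge2$, this order cannot be lowered by a deterministic method that uses only values of $f$. With one linear system per iteration, we obtained finite length and $O(\log^4(1/\epsilon))$ fluctuations.

Monotonicity entered the upper bounds only through Lemma 2.1. It is enough that $f$ be continuous and that one $u^*\in\Omega^*$ satisfy $(f(x)-f(x^*))^\top(x-x^*)\ge0$ for all $x$. One then requires cuts to be nonnegative only at $u^*$, and replaces $\operatorname{dist}(u^0,\Omega^*)$ by $\|u^0-u^*\|$.

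The results assume exact arithmetic, and we make no claim of practical efficiency. Two questions remain open: whether the factor $d^2\ln d$ can be reduced to $d$ at all scales, and whether the order $\log(1/\epsilon)$ can be attained with iterations as cheap as those of Rule E.
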